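# Comparing Partition, Linear and Semidefinite Aggregation of Generalized Transportation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors in the exponent, how small an aggregated generalized transportation model can be if it is built before the supplies are known and is disaggregated by a fixed linear map. We consider $m$ sources, any number of customers, and costs and multipliers in a fixed range $[1,\kappa]$, $\kappa\ge2$. A fixed relative error $0<\varepsilon\le1/200$ is allowed in the cost and in each supply. In the worst case the number of aggregated variables needed is a) $\exp(\Theta(m))$ if the original variables are partitioned into clusters, b) $\exp(m^{1/2+o(1)})$ if the model is any linear program in standard form, and c) $\exp(m^{1/4+o(1)})$ if its constraints are unrestricted. The last size is attained by a semidefinite program. The upper bounds are existence results and need no structure in the multipliers. The lower bounds already hold for the classical transportation problem.

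**Keywords:** Generalized Transportation Model; Aggregation; A Priori Error Bounds; Extended Formulations

## 1 Introduction

An aggregated model replaces the variables of a large problem by a smaller set, from which a detailed solution is recovered with fixed weights. Its usefulness depends on its size and on the error that can be guaranteed before it is solved. The theory of aggregation has mainly estimated the error of a given model [12,18,19]. It says much less about the smallest model with a given error.

For the classical transportation problem (TP), a priori error bounds were obtained by Zipkin [18]. In the generalized transportation problem (GTP) each arc carries a multiplier, and it was conjectured in [5,12] that such bounds are not available. Litvinchev and Rangel [9] derived them for multipliers of the form $d_{ij}=p_it_j$ and proposed using them to select the aggregation level. They start from weights that may depend on the source, and then specialize the weights so that the aggregated model is again a GTP. In these works each original variable belongs to one cluster. This leaves two questions:

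- How many aggregated variables are needed to guarantee a small error for all supply vectors, when the multipliers have no special structure?
- How much is gained by allowing overlapping clusters, weights of either sign, or nonlinear constraints?

We answer both for costs and multipliers in a bounded range. With $m$ sources, the logarithm of the required size is of order $m$ for disjoint clusters. Up to logarithmic factors it is $m^{1/2}$ for linear programs in standard form and $m^{1/4}$ for arbitrary models. Thus clustering is far from the best form of aggregation. On the other hand, no scheme with linear disaggregation has polynomial size in the worst case. To our knowledge, neither fact was known, even for the TP.

The proofs use the relation between small formulations and matrix factorizations [6,16]. The exponents $1/2$ and $1/4$ have appeared in the communication complexity of set disjointness under product distributions, for classical protocols in [1] and for quantum protocols in [2]. Our lower bounds adapt the arguments of [1] and of Razborov [11].

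The upper bounds in [1,2] concern sets, and their exponents refer to a fixed error probability. Here we need comparisons among many price levels and a polynomially small error probability, both at a logarithmic cost. These are provided by Proposition 3, the main new tool. Its proof uses a moment method of Kelley and Meka [8] and of Kelley, Lovett and Meka [7]. All the arguments we borrow are proved below, apart from textbook results.

The paper is organized as follows. Section 2 defines the classes of models and states the main theorem. The upper bounds are derived in Section 3 and the lower bounds in Section 4.

## 2 The original problem and the classes of aggregated models

Let $S=\{1,\dots,m\}$ be the set of sources and $T$ a finite set of customers. For a supply vector $a\ge0$ the GTP is

$$z^*(a)=\min\sum_{i,j}c_{ij}x_{ij}\tag{OP}$$

$$\sum_{j\in T}d_{ij}x_{ij}\le a_i,\ i\in S,\qquad \sum_{i\in S}x_{ij}=b_j,\ j\in T,\qquad x\ge0 .$$

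Units are chosen so that $1\le c_{ij},d_{ij}\le\kappa$, $b_j>0$ and $\sum_jb_j=1$. An *instance* consists of $c,d,b$, without the supplies. A *plan* is a vector $x\ge0$ that meets the demands. Its *load* at source $i$ is $\sum_jd_{ij}x_{ij}$.

An *aggregated model with $K$ variables* is a set $\Omega\subseteq\mathbb R^K$ together with a disaggregation

$$x_{ij}=\sum_{k=1}^Kg_{ij}^kX_k\tag{1}$$

that maps every $X\in\Omega$ to a plan. Both may depend on the instance. Substituting (1) into the objective and the $m$ supply constraints gives the aggregated problem over $\Omega$. Its value is denoted by $\bar z(a)$.

The model has *accuracy* $\varepsilon$ if, for every plan $x^\circ$, it produces a plan whose cost and $m$ loads are each at most $1+\varepsilon$ times those of $x^\circ$. Then

$$\bar z((1+\varepsilon)a)\le(1+\varepsilon)z^*(a)\quad\text{whenever (OP) is feasible.}\tag{2}$$

When the aggregated minima are attained, (2) is equivalent to accuracy $\varepsilon$: take for $a$ the loads of $x^\circ$.

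We distinguish three special classes.

- In a *partition model*, at most one weight $g_{ij}^k$ is nonzero for each pair $(i,j)$. This covers the fixed-weight models of [9,19], with any choice of weights.
- In a *linear model*, $\Omega$ is defined by $X\ge0$ and linear equations. The weights are arbitrary, and slack variables count towards $K$.
- In a *semidefinite model*, the variables are the entries of a positive semidefinite matrix subject to linear equations.

In the last two classes at most $K$ equations are needed, so the size of the whole aggregated problem is bounded in terms of $K$ and $m$.

**Theorem.** *Let $m\ge2$, $\kappa\ge2$, $0<\varepsilon\le1$ and $\Lambda=\ln(m\kappa/\varepsilon)$. There are absolute constants $C,c>0$ with the following properties.*

*(a) Every instance has each of the following models of accuracy $\varepsilon$:*

- *a partition model with $K\le m(1+\log_{1+\varepsilon}\kappa)^{2m}$;*
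- *a linear model with nonnegative weights and $K\le\exp(Cm^{1/2}\Lambda^{13})$;*
- *a semidefinite model with $K\le\exp(Cm^{1/4}\Lambda^{13})$.*

*(b) Let $\varepsilon\le1/200$ and let $m$ be sufficiently large. There are two instances with $d_{ij}=1$ and $1\le c_{ij}\le2$ such that, at accuracy $\varepsilon$:*

- *every partition model of the first has $K\ge\exp(cm)$;*
- *every linear model of the second has $K\ge\exp(cm^{1/2})$;*
- *every aggregated model of the second has $K\ge\exp(cm^{1/4})$.*

If the supplies have some slack, they need not be enlarged, and we get an a priori bound in the usual sense.

**Corollary.** *Suppose that (OP) is feasible for $(1-\sigma)a$, where $\varepsilon\le\sigma<1$. Then every model of accuracy $\varepsilon$, in particular each model in (a), satisfies*

$$0\le\bar z(a)-z^*(a)\le\frac{2\kappa\varepsilon}{\sigma}\,z^*(a).$$

**Proof.** All plans have cost in $[1,\kappa]$, so $z^*((1-\sigma)a)\le\kappa z^*(a)$. Since $z^*$ is convex and nonincreasing,

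$$z^*\big(a/(1+\varepsilon)\big)\le z^*((1-\varepsilon)a)\le\big(1+(\kappa-1)\varepsilon/\sigma\big)z^*(a).$$

Apply (2) to $a/(1+\varepsilon)$. ∎

Accuracy can be checked one price vector at a time. For $u=(u_0,\dots,u_m)\ge0$ put

$$\pi_{ij}(u)=u_0c_{ij}+u_id_{ij}.$$

**Proposition 1.** *Suppose that $\Omega$ is convex and that the model produces a finite family of plans with the following property. For each $u\ge0$ with $u_0>0$, some plan $x$ in the family satisfies*

$$\sum_{i,j}\pi_{ij}(u)x_{ij}\le(1+\varepsilon)\sum_jb_j\min_i\pi_{ij}(u).\tag{3}$$

*Then the model has accuracy $\varepsilon$.*

**Proof.** By continuity the property extends to $u_0=0$. Let $v(x)\in\mathbb R^{m+1}$ list the cost and the loads of $x$. Suppose that the convex hull of the vectors $v(x)$ of the family misses the set $\{v:v\le(1+\varepsilon)v(x^\circ)\}$. Strict separation gives $u\ge0$ with $\langle u,v(x)\rangle>(1+\varepsilon)\langle u,v(x^\circ)\rangle$ throughout the family. Since $\langle u,v(x^\circ)\rangle\ge\sum_jb_j\min_i\pi_{ij}(u)$, this contradicts (3). ∎

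## 3 The upper bounds

The partition model is elementary. Cluster together the customers for which each of the $2m$ coefficients lies in the same interval $[(1+\varepsilon)^t,(1+\varepsilon)^{t+1})$. Use one variable for each source and cluster, with weights proportional to the demands. Summing a plan over each cluster and disaggregating it raises its cost and loads by a factor of at most $1+\varepsilon$.

The other two models come from factorizations. The *linear size* of a nonnegative matrix is the least $N$ for which its entries can be written as $\langle G_p,X_{p'}\rangle$, with $G_p,X_{p'}\in\mathbb R_+^N$. Here $p$ is the row and $p'$ is the column. The *semidefinite size* is defined in the same way with positive semidefinite $N\times N$ matrices.

Direct sums and tensor products show that both sizes are subadditive under sums and submultiplicative under entrywise products. The rank and the semidefinite size are at most the linear size. The entrywise square of a real matrix of rank $N$ has semidefinite size at most $N$, because $\langle g,h\rangle^2=\langle gg^{\mathsf T},hh^{\mathsf T}\rangle$.

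We seek a rule that sends almost every customer to an almost cheapest source and has small size as a matrix indexed by customers and prices. Vector norms below are Euclidean, and $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$ for a random variable $Z$.

### 3.1 Inner products of nonnegative vectors

The following is a vector form of the sifting and positivity argument of [7,8].

**Proposition 2.** *Let $1/\delta$ be a positive integer, $k$ a positive even integer and $M\ge1$. Put $r=k/\delta$ and $\beta=(\delta/(8mM))^r$. Let $A,B$ be independent, finitely valued random vectors in $\mathbb R^m_+$ of norm at most $M$, and let $A^\circ,B^\circ$ be fixed vectors of norm at most one. Suppose that*

$$\|\mathbb E[A\mid E]-A^\circ\|\le\delta$$

*for every event $E$ determined by $A$ with probability at least $\beta$, and likewise for $B$ and $B^\circ$. Then*

$$\Pr\big(|\langle A,B\rangle-\langle A^\circ,B^\circ\rangle|>2500\,\delta\big)\le2^{-k}.$$

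**Proof.** Put $U=A-A^\circ$ and $V=B-B^\circ$. If $\|v\|\le1$, each of the events $\pm\langle U,v\rangle>\delta$ has probability less than $\beta$. Hence

$$\|\langle U,v\rangle\|_r\le\delta+2M(2\beta)^{1/r}\le2\delta.\tag{4}$$

We next estimate $\mathbb EU^{\otimes k}$. For this purpose append the coordinate $(1-\|A^\circ\|^2)^{1/2}$ to both $A$ and $A^\circ$. This only appends a zero to $U$, and now $\|A^\circ\|=1$ and $\|A\|\le2M$.

Every event $E$ determined by $A$ satisfies $\|\mathbb E[A1_E]\|\le(1+\delta)\Pr(E)+2M\beta$. Integrating over the level sets of a nonnegative function $\varphi$ of $A$ gives

$$\|\mathbb E[\varphi A]\|\le(1+\delta)\mathbb E\varphi+2M\beta\max\varphi .$$

Apply this to all $(m+1)^t$ products of $t$ coordinates of $A$. For $N_t=\|\mathbb EA^{\otimes t}\|$, the triangle inequality yields

$$N_{t+1}\le(1+\delta)N_t+\beta(4mM)^{t+1},\qquad N_0=1 .$$

Thus $N_r\le2(1+\delta)^r$. If $A'$ is an independent copy of $A$, then $\mathbb E\langle A,A'\rangle^r=N_r^2$. As $r\ge2/\delta$, we get $\|\langle A,A'\rangle\|_r\le e^{3\delta}$.

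Let $U'=A'-A^\circ$ and $Z=\langle U,U'\rangle$. Then

$$1+Z=\langle A,A'\rangle-\langle U,A^\circ\rangle-\langle U',A^\circ\rangle,$$

so $\|1+Z\|_r\le e^{3\delta}+4\delta\le e^{7\delta}$ by (4). All moments $\mathbb EZ^t=\|\mathbb EU^{\otimes t}\|^2$ are nonnegative. Therefore

$$\delta^{-k}\,\mathbb EZ^k\le\binom rk\mathbb EZ^k\le\mathbb E(1+Z)^r\le e^{7k}.$$

This gives $\|\mathbb EU^{\otimes k}\|\le(e^7\delta)^{k/2}$, and the same holds for $V$. By independence,

$$\mathbb E\langle U,V\rangle^k=\langle\mathbb EU^{\otimes k},\mathbb EV^{\otimes k}\rangle\le(e^7\delta)^k .$$

Return to the original vectors. Using (4) for $U$ and for $V$, we obtain $\|\langle A,B\rangle-\langle A^\circ,B^\circ\rangle\|_k\le(e^7+4)\delta$. Markov's inequality completes the proof. ∎

### 3.2 Guessing a cheap source

Let $L\ge2$ be a power of two, $F=\{0,\dots,L\}^m$ and $Y=\{0,\dots,L-1\}^m$. A vector $y\in Y$ will represent the prices, and $f\in F$ the limits below which a customer finds the sources cheap. Call $i$ a *witness* for $(f,y)$ if $y_i<f_i$.

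A *sieve of order $N$* is a $0$–$1$ matrix on $F\times Y$ with two properties. It is constant on the parts of some partition into at most $N$ rectangles $F'\times Y'$, and it equals one only at pairs that have a witness.

Fix $0<\eta\le1/2$ and put

$$q=1+\log_2L,\qquad \Lambda_0=\ln(mL/\eta),\qquad\theta=\frac1{384(2+\log_2m)\sqrt{qm}} .$$

**Proposition 3.** *Let $\mu,\nu$ be probability distributions on $F,Y$. Let $D$ be a probability distribution on the pairs having a witness, with $D(f,y)\le\mu(f)\nu(y)/\eta$. Then some sieve of order $\exp(O(\Lambda_0^9))$ equals one with $D$-probability at least $\theta$.*

A fixed guess of the witness only guarantees probability $1/m$. The proof refines a partition into rectangles until a Euclidean norm of the witness distribution stops growing. That norm is at least $m^{-1/2}$ times the total mass. Once it stops growing, we show that it is nearly attained by a guess.

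**Proof.** *Step 1: isolating a witness.* We use the subsampling idea of [14]. Choose $t$ uniformly from $\{1,\dots,\lceil\log_2m\rceil+1\}$, and retain each index independently with probability $2^{-t}$. For a pair with $l\ge1$ witnesses, some $t$ satisfies $1/4<l2^{-t}\le1/2$. For this $t$, exactly one witness is retained with probability at least $1/8$.

Hence there is a set $I\subseteq S$ such that the pairs with exactly one witness in $I$ have $D$-probability at least $1/(8(2+\log_2m))$. Let $w$ be the restriction of $\eta D$ to these pairs, and let $|w|$ be its total mass. Then $w\le\mu\times\nu$. From now on only indices in $I$ are considered. It suffices to find a sieve that equals one on $w$-mass at least $|w|/(48\sqrt{qm})$.

*Step 2: the potential.* For $R\subseteq F\times Y$, define a vector $W(R)$ with one coordinate for each index $i$ and each dyadic interval $J\subseteq\{0,\dots,L-1\}$:

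$$W(R)_{iJ}=w\{(f,y)\in R:\ \text{the witness is } i,\ y_i\in J\}.$$

It is additive over disjoint sets. Let $w_i(R)$ be the mass of the pairs in $R$ with witness $i$. There are $q$ levels of dyadic intervals, so

$$\sum_iw_i(R)^2\le\|W(R)\|^2\le q\sum_iw_i(R)^2,\qquad \frac{w(R)}{\sqrt m}\le\|W(R)\|\le\sqrt q\,w(R).\tag{5}$$

Put

$$\tau=\frac{|w|}{2\sqrt m},\qquad\delta=\frac1{20000q^2},\qquad M=20\sqrt{qm}.$$

Let $k$ be the least even integer with $2^k\ge2000\sqrt q/\tau$, and take $\beta$ from Proposition 2. Then $\ln(1/\beta)=O(\Lambda_0^4)$.

Call a rectangle $R=F'\times Y'$ *heavy* if $\omega=\|W(R)\|$ exceeds $\tau\mu(F')\nu(Y')$. We claim that every heavy rectangle has one of the following properties.

(i) It can be split into at most $3/\beta$ rectangles whose values of $\|W\|$ sum to at least $(1+\delta^2/60)\omega$.

(ii) Some function of $f$ alone, or of $y$ alone, names the witness on a subset of $R$ of $w$-mass at least $\omega/(12\sqrt q)$.

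*Step 3: removing irregular rows and columns.* Suppose that (i) fails. Let $e=W(R)/\omega$. The formula

$$\Pi(f,y)=\langle W(\{(f,y)\}),e\rangle/\omega$$

defines a probability distribution on $R$. Denote its marginals by $P$ and $Q$. For $E\subseteq F'$ with $P(E)>0$, put

$$\xi_E=\frac{W(E\times Y')}{\omega P(E)},$$

and write $\xi_f$ when $E=\{f\}$. Then $\xi_E$ is the $P$-average of $\xi_f$ over $E$. Also $\langle\xi_E,e\rangle=1$, so $\|\xi_E\|^2=1+\|\xi_E-e\|^2$.

Remove disjoint sets $E$ with $P(E)\ge\beta/2$ and $\|\xi_E-e\|>\delta$ for as long as possible. Each has $\|\xi_E\|\ge1+\delta^2/3$. Their total $P$-mass is less than $1/20$, since otherwise these sets and the remainder would give (i).

By (5), the $P$-mean of $\|\xi_f\|$ is at most $\sqrt{qm}$. Thus the points with $\|\xi_f\|>M$ have $P$-mass at most $1/20$. So do the points with $P(f)\le\mu(f)/(20\mu(F'))$. Remove both kinds, and call the remaining set $F_0$. Then $P(F_0)\ge17/20$.

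Define $\xi_y$ and $Y_0\subseteq Y'$ in the same way, using $Q$ and $\nu$. We have $\Pi(F_0\times Y_0)\ge7/10$. Since $R$ is heavy, on $F_0\times Y_0$

$$\Pi(f,y)\le\frac{\sqrt q\,\mu(f)\nu(y)}{\omega}\le\frac{400\sqrt q}{\tau}P(f)Q(y).\tag{6}$$

*Step 4: proof of (ii).* Let $v_i$ be an integer median of $y_i$ under $w$, restricted to the pairs in $R$ with witness $i$. It is arbitrary if $w_i(R)=0$. Write $[v_i,L-1]$ as a disjoint union of at most $q$ dyadic intervals. Define $(T^+\xi)_i$ as $q^{-1/2}$ times the sum of $\xi_{iJ}$ over these intervals. Define $T^-$ similarly from $[0,v_i]$. Both maps preserve nonnegativity and have operator norm at most one. Put

$$A_f=T^+\xi_f,\quad A^\circ=T^+e,\qquad B_y=T^-\xi_y,\quad B^\circ=T^-e .$$

By the median property, $A_i^\circ$ and $B^\circ_i$ are at least $w_i(R)/(2\omega\sqrt q)$. Hence $\langle A^\circ,B^\circ\rangle\ge1/(4q^2)$ by (5).

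Draw $f$ from $P(\cdot\mid F_0)$ and, independently, $y$ from $Q(\cdot\mid Y_0)$. By Step 3, the vectors $A_f,B_y$ satisfy the hypotheses of Proposition 2. Therefore

$$\langle A_f,B_y\rangle\ge\frac1{8q^2}\tag{7}$$

on $F_0\times Y_0$, except on a set of $P\times Q$-measure at most $2^{-k}$. By (6), this set has $\Pi$-mass at most $1/5$. So (7) holds on a set of $\Pi$-mass at least $1/2$.

If $(A_f)_i>0$, then $i$ is a witness for some $(f,y')$ with $y'_i\ge v_i$, and hence $f_i>v_i$. If $(B_y)_i>0$, then $y_i\le v_i$. Thus only witnesses of $(f,y)$ contribute to (7).

On the support of $\Pi$ the witness $i$ is unique, so (7) forces $(A_f)_i\ge1/(3q)$ or $(B_y)_i\ge1/(3q)$. One of these alternatives has $\Pi$-mass at least $1/4$. Suppose it is the first, the second being treated in the same way.

For a set of points $f$ of $P$-mass at least $1/4$, we can then choose $i(f)$ with $(A_f)_{i(f)}\ge1/(3q)$. The pairs in $\{f\}\times Y'$ with witness $i(f)$ have $w$-mass at least

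$$\sqrt q\,\omega P(f)(A_f)_{i(f)}\ge\frac{\omega P(f)}{3\sqrt q}.$$

Summing over $f$ proves (ii), and with it the claim.

*Step 5: iteration.* Start with the single rectangle $F\times Y$. Let $\Phi$ be the sum of $\|W(R)\|$ over the current partition. By (5),

$$2\tau=|w|/\sqrt m\le\Phi\le\sqrt q\,|w| .$$

While the heavy rectangles with property (i) contribute at least $\Phi/4$, split all of them. Each such round multiplies $\Phi$ by at least $1+\delta^2/240$. There are therefore $O(\Lambda_0^5)$ rounds, and the final partition has $\exp(O(\Lambda_0^9))$ rectangles.

The rectangles that are not heavy contribute at most $\tau\le\Phi/2$. At the end, those with property (ii) thus contribute at least $\Phi/4$. Split each of them according to the index $i$ named in (ii), and then according to the values of $f_i$ and $y_i$. Let the sieve equal one on the resulting parts where $y_i<f_i$, and zero everywhere else. It equals one on $w$-mass at least $\Phi/(48\sqrt q)\ge|w|/(48\sqrt{qm})$. ∎

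### 3.3 Amplifying the guess

Let $\chi(f,y)=1$ if $(f,y)$ has a witness, and $\chi(f,y)=0$ otherwise. In this subsection all products and functions of matrices are taken entrywise.

**Proposition 4.** *For every distribution $\mu$ on $F$ there is a matrix $\Gamma$ with entries in $[0,1]$ such that*

$$\sum_f\mu(f)\,|\Gamma(f,y)-\chi(f,y)|\le3\eta\quad\text{for all }y\in Y,$$

*and both $\Gamma$ and $1-\Gamma$ have linear size $\exp(O(m^{1/2}\Lambda_0^{12}))$. There is also such a matrix for which, instead, both have semidefinite size $\exp(O(m^{1/4}\Lambda_0^{12}))$.*

**Proof.** We first remove the dependence on $\nu$ by the minimax and sampling arguments of [10,17]. One player chooses a sieve of the order given in Proposition 3. The other chooses $y$ and a set $E\subseteq\{f:\chi(f,y)=1\}$ with $\mu(E)\ge\eta$. If no such choice exists, take $\Gamma=0$. The payoff is the mean of the sieve over $E\times\{y\}$, with respect to $\mu(\cdot\mid E)$.

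Any mixed strategy of the second player gives a distribution $D$ as in Proposition 3, with $\nu$ the law of $y$. So some random sieve has expected payoff at least $\theta$ against every $(y,E)$. For each $y$, the points $f$ with a witness at which this sieve has mean less than $\theta$ must then have $\mu$-measure less than $\eta$.

Average $N=\lceil8\theta^{-1}\ln(L^m/\eta)\rceil$ independent copies of the sieve. At a pair where the mean is at least $\theta$, Chernoff's inequality shows that the average is below $\theta/2$ with probability at most $e^{-N\theta/8}\le\eta/L^m$. Summing over $y$, we can fix the copies so that these failures have $\mu$-measure at most $\eta$ for every $y$.

Let $s$ be half of the average. Then $0\le s\le1/2$, and $s=0$ where $\chi=0$. For every $y$, we have $s\ge\theta/4$ where $\chi=1$, outside a set of $\mu$-measure at most $2\eta$. Both $s$ and $1-s$ have linear size at most some $N_1=\exp(O(\Lambda_0^9))$.

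For the first assertion take $t=\lceil4\theta^{-1}\ln(1/\eta)\rceil$ and

$$1-\Gamma=(1-s)^t,\qquad\Gamma=\sum_{l<t}s(1-s)^l.\tag{8}$$

The error is at most $2\eta+\eta$, and both sizes are at most $tN_1^t$.

For the second we use the polynomials of Grover search, as in [3,4]. Write $s=\sin^2\alpha$ with $0\le\alpha\le\pi/4$. There are polynomials $U_l,V_l$ of degree $l$ such that

$$\sin^2((2l+1)\alpha)=s\,U_l(s)^2,\qquad\cos^2((2l+1)\alpha)=(1-s)V_l(s)^2 .$$

The matrices $U_l(s)$ and $V_l(s)$ have rank at most $(N_1+1)^l$. Put $t_1=\lceil2\theta^{-1/2}\rceil$, and let $s_1$ be the average of $\sin^2((2l+1)\alpha)$ over $0\le l<t_1$. Both $s_1$ and $1-s_1$ have semidefinite size at most $t_1(N_1+1)^{t_1}$.

If $s=0$, then $s_1=0$. If $s\ge\theta/4$, then $\sin2\alpha\ge\sqrt s\ge1/t_1$, and

$$s_1=\frac12-\frac{\sin4t_1\alpha}{4t_1\sin2\alpha}\ge\frac14 .$$

Now use (8) with $s_1$ in place of $s$ and $t=\lceil4\ln(1/\eta)\rceil$. ∎

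### 3.4 Constructing the models

We now complete part (a) of the theorem. Rounding $\kappa$ up, we may assume that it is an integer. Put $h=1/\lceil8\kappa/\varepsilon\rceil$, and let $L$ be the least power of two greater than $(\kappa+1)/h$.

Given $u\ge0$ with $u_0>0$, scale it so that $u_0+\min_{i\in S}u_i=1$. Then $\pi_j=\min_i\pi_{ij}(u)$ lies in $[1,\kappa]$. Define

$$\tilde u_i=h\lceil\min\{u_i,\kappa+1\}/h\rceil,\qquad i=0,\dots,m.$$

Only finitely many vectors $\tilde u$ occur, and $\pi_{ij}(\tilde u)\le\pi_{ij}(u)+2\kappa h$. Call source $i$ *admissible* if $\tilde u_i<\kappa+1$. An admissible source exists. Each one satisfies $\pi_{ij}(u)\le\pi_{ij}(\tilde u)$ and $\pi_{ij}(u)\le2\kappa^2$.

For customer $j$, give source $i$ the integer key

$$\psi_{ij}=m\lceil\pi_{ij}(\tilde u)/h\rceil+i .$$

The keys are at most $H$, for a power of two $H=O(m\kappa^2/h)$. The source with the least key has

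$$\pi_{ij}(\tilde u)\le\pi_j+2\kappa h+h\le\pi_j+\varepsilon/2<\kappa+1 .$$

It is therefore admissible, and $\pi_{ij}(u)\le\pi_j+\varepsilon/2$.

Fix $\tilde u_0$ and a level $\lambda\in\{1,\dots,H\}$. The key $\psi_{ij}$ is a nondecreasing function of $y_i=\tilde u_i/h$. Hence there is a vector $f(j)\in F$ such that $\psi_{ij}\le\lambda$ if and only if $y_i<f_i(j)$. Apply Proposition 4 to the law of $f(j)$, where $j$ has probability $b_j$, with $\eta=\varepsilon/(12\kappa^2H)$. Then $\Lambda_0=O(\Lambda)$. We obtain one matrix $\Gamma$ for each pair $(\tilde u_0,\lambda)$.

For customer $j$, run a binary search for the least key. Answer the question whether it is at most $\lambda$ affirmatively with probability $\Gamma(f(j),y)$, independently at each step. Select the source congruent to the result modulo $m$. If that source is not admissible, select the first admissible one instead.

Let $p_{ij}(\tilde u)$ be the probability of selecting source $i$. Then $x_{ij}=b_jp_{ij}(\tilde u)$ is a plan. A union bound over the levels shows that the probability of any wrong answer, averaged over $j$, is at most $3\eta H$. Consequently

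$$\sum_{i,j}\pi_{ij}(u)x_{ij}\le\sum_jb_j\pi_j+\frac\varepsilon2+6\kappa^2\eta H\le(1+\varepsilon)\sum_jb_j\pi_j ,$$

which is (3).

Regard $p$ as a matrix with rows $(i,j)$ and columns $\tilde u$. It is a sum of at most $LH$ terms, one for each value of $\tilde u_0$ and each result of the search. Each term is a product of $\log_2H$ matrices of the form $\Gamma$ or $1-\Gamma$ and one indicator depending only on $i$ and $\tilde u$. The indicator has linear size at most $m$.

According to the version of Proposition 4 used, $p$ thus has linear size $\exp(O(m^{1/2}\Lambda^{13}))$ or semidefinite size $\exp(O(m^{1/4}\Lambda^{13}))$. Write $p_{ij}(\tilde u)=\langle G_{ij},X(\tilde u)\rangle$, with both factors in the corresponding cone $\mathcal C$. Define the model by

$$\Omega=\Big\{X\in\mathcal C:\ \sum_i\langle G_{ij},X\rangle=1,\ j\in T\Big\},\qquad x_{ij}=b_j\langle G_{ij},X\rangle .$$

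Every $X\in\Omega$ gives a plan, since inner products within $\mathcal C$ are nonnegative. The set $\Omega$ is convex and contains every $X(\tilde u)$. By Proposition 1 the model has accuracy $\varepsilon$. This proves part (a). ∎

**Remark 1.** In the semidefinite model we may enlarge $\Omega$ to the set of all $X$ for which $x$ is a plan. The result is a linear program with equally few variables, but with weights of either sign and $m|T|$ inequalities. By part (b), in the worst case it has no comparably small description in standard form.

## 4 The lower bounds

Throughout this section $d_{ij}=1$, the demands are equal, and the model has accuracy $\varepsilon\le1/200$. If a plan $x^\circ$ does not use a source, the plan approximating it cannot use that source either. The next three propositions prove part (b) of the theorem.

### 4.1 Partition models

Take one customer for each $\sigma\in\{-1,1\}^{m-1}$. Its cost is $(3+\sigma_i)/2$ at source $i<m$ and $3/2$ at source $m$.

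**Proposition 5.** *Every partition model of this instance has $\ln(2K)\ge(m-1)/32$.*

**Proof.** Fix $i<m$. The best plan using only sources $i$ and $m$ costs $5/4$. If the approximating plan serves a fraction $t(\sigma)$ of customer $\sigma$ from source $m$, its cost is $3/2-\mathbb E[t(\sigma)\sigma_i]/2$. Hence $\mathbb E[t(\sigma)\sigma_i]\ge1/4$.

In a partition model $t(\sigma)=\gamma(\sigma)X_{k(\sigma)}$, where the functions $\gamma$ and $k$ do not depend on $i$. Rescale the variables so that $\max|\gamma|=1$ on each class $T_l=\{\sigma:k(\sigma)=l\}$ on which $\gamma$ is not identically zero. For these classes $|X_l|\le1$. Thus

$$\frac14\le\sum_l\big|\mathbb E[\gamma1_{T_l}\sigma_i]\big| .$$

Let $s^l\in\{-1,1\}^{m-1}$ list the signs of the expectations for class $l$. Summing over $i$ gives

$$\frac{m-1}4\le\sum_l\mathbb E[\gamma1_{T_l}\langle s^l,\sigma\rangle]\le\mathbb E\max_l|\langle s^l,\sigma\rangle|\le\sqrt{2(m-1)\ln(2K)} .$$

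The last step is the standard maximal inequality for sums of independent signs. ∎

### 4.2 Linear models

Let $n=\lfloor\sqrt m\rfloor\ge3$ and $[n]=\{1,\dots,n\}$. Label $n^2$ of the sources by pairs $(l,v)\in[n]^2$, and take one customer for each $j\in[n]^n$. Its cost is $1$ at the sources $(l,j_l)$ and $2$ at all others.

Say that $j$ *matches* $y\in[n]^n$ if $j_l=y_l$ for some $l$. For each $y$, the fraction of customers that do not match is

$$\rho=(1-1/n)^n\in[1/4,1/e].$$

The best plan using only the sources $(l,y_l)$ costs $1+\rho$. Choose $X(y)\in\Omega$ whose plan approximates it. Let $p(j,y)\in[0,1]$ be the fraction of customer $j$ that this plan serves at cost $1$. Then

$$p(j,y)=0\ \text{ if $j$ does not match $y$},\qquad\mathbb E_j[1-p(j,y)]\le\rho+2\varepsilon.\tag{9}$$

**Proposition 6.** *Every linear model of this instance has $\ln(8(K+1))>n/128$.*

**Proof.** The fraction of customer $j$ served at cost $2$ is a linear function of $X$ that is nonnegative on $\Omega$. By Farkas' lemma it agrees on $\Omega$ with a nonnegative combination of $1,X_1,\dots,X_K$. So the matrix with entries $1-p(j,y)$ is a sum of $K+1$ nonnegative matrices of rank at most one.

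Normalize this matrix to a probability distribution. It is a mixture of at most $K+1$ product distributions. By (9), its density relative to the uniform distribution is at most $4$, and it gives a match probability at most $8\varepsilon<1/16$.

Suppose that $\ln(8(K+1))\le n/128$. The components of weight at least $1/(2(K+1))$ have total weight at least $1/2$. We obtain a contradiction by showing that each of them gives a match probability greater than $1/8$.

Such a component has density at most $8(K+1)$, and hence relative entropy at most $n/128$ with respect to the uniform distribution. Reveal the pairs $(j_l,y_l)$ in order. Given the past, $j_l$ and $y_l$ are independent, with laws $P_l$ and $Q_l$.

Call $l$ *good* if the relative entropies of $P_l$ and $Q_l$ with respect to the uniform law sum to at most $1/32$. By the chain rule, the expected number of other indices is at most $n/4$. So with probability at least $1/2$ there are at least $n/2$ good indices.

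For a good $l$ put $P'=\min\{P_l,1/n\}$ and $Q'=\min\{Q_l,1/n\}$. By Pinsker's inequality both have total mass at least $7/8$. Since $(1/n-P')(1/n-Q')\ge0$,

$$\sum_vP_l(v)Q_l(v)\ge\frac1n\sum_v\Big(P'(v)+Q'(v)-\frac1n\Big)\ge\frac3{4n}.$$

Let $\alpha$ be the probability of a match. Summing over the position of the first match gives

$$\alpha=\mathbb E\sum_l1_{\{\text{no match before }l\}}\sum_vP_l(v)Q_l(v)\ge\frac38\Big(\frac12-\alpha\Big).$$

Thus $\alpha\ge3/22>1/8$. ∎

### 4.3 Arbitrary models

We keep the instance and the matrix $p$ of Section 4.2, and use the trace norm method of [11].

**Proposition 7.** *Every aggregated model of this instance has $\lceil\log_2(8\sqrt K)\rceil^2\ge(n-1)/18$.*

**Proof.** By (1), $p$ has rank at most $K$. Its entries lie in $[0,1]$, so its trace norm is at most $\sqrt K\,n^n$.

Let $J$ be the $n\times n$ matrix with all entries $1/n$, and let $I$ be the identity. Put

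$$T_t=J+t(I-J),\qquad\phi(t)=n^{-n}\langle p,T_t^{\otimes n}\rangle,\qquad t_0=-\frac1{n-1}.$$

For $t\in[t_0,1]$ the matrix $T_t$ is stochastic, so $0\le\phi(t)\le1$. The diagonal of $T_{t_0}$ vanishes, and (9) gives

$$\phi(t_0)=0,\qquad\phi(0)\ge1-\rho-2\varepsilon\ge1/2 .$$

We have $T_t^{\otimes n}=\sum_lt^lE_l$, where the $E_l$ are mutually orthogonal projections. Any signed sum of them has operator norm one. Hence the absolute values of the coefficients of $\phi$ sum to at most $\sqrt K$.

Truncate $\phi$ at degree $r=\lceil\log_2(8\sqrt K)\rceil$. On $[t_0,1/2]$ this changes it by at most $1/8$. The truncated polynomial is bounded by $9/8$ in absolute value on this interval. It rises by at least $1/4$ between $t_0$ and $0$, so its derivative is somewhere at least $(n-1)/4$.

The interval has length at least $1/2$. Markov's inequality for polynomials [13] therefore bounds the derivative by $2r^2(9/8)/(1/2)=9r^2/2$. This gives $r^2\ge(n-1)/18$. ∎

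## 5 Conclusions

We studied aggregated models of the GTP that are fixed in advance and must serve all supply vectors. For a fixed range of coefficients and a fixed small error, the logarithm of the smallest worst-case size grows, up to logarithmic factors, as $m$ for partitions, as $m^{1/2}$ for linear programs in standard form, and as $m^{1/4}$ for unrestricted models.

The exponents are the same for the TP and the GTP. Under these conditions the multipliers do not determine how far a problem can be aggregated. That depends on the form allowed for the aggregated model. Nonnegative weights attain the best exponent among linear models, and semidefinite constraints attain the best exponent among all models with linear disaggregation.

The two main upper bounds are existence statements. We have not given an efficient procedure for computing the weights, and the powers of the logarithms are large. Improving both points is a natural direction for further work. Another is to find the classes of instances that admit models of polynomial size, as they are the ones on which learned linear reductions [15] can be accurate for all supplies.
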